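# A short proof of sure screening for compositional best-subset regression

Claude

*Autonomous unpublished manuscript*

SUMMARY: The compositional knockoff filter of Srinivasan, Xue and Zhan (2021) begins by screening microbial taxa through best-subset regression under a sum-to-zero constraint. Its main theorem says that, in a Gaussian log-contrast model satisfying conditions on dimension, signal strength and design, this step keeps every relevant taxon with probability tending to one. We prove the theorem by completing one square and bounding $p$ scalar normal tails. The proof needs no comparison of fitted submodels, no $\ell_2$ error bound and no convergence lemma for the optimizer. It covers the exact mixed integer solution, as well as any solution whose optimality gap is at most an explicit multiple of the squared minimum signal. It also gives an explicit failure probability and relaxes the original growth condition $\tau_1+\tau_2<(1-m)/2$ to $2\tau_1+\tau_2<1-m$.

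KEY WORDS: Best-subset selection; Compositional screening; Log-contrast model; Mixed integer optimization; Sure screening.

## 1. Introduction

Microbiome studies often record relative abundances for more taxa than there are samples. To select taxa with false discovery rate (FDR) control, Srinivasan, Xue and Zhan (2021) combine the log-contrast model (Aitchison and Bacon-Shone, 1984; Lin et al., 2014) with the two-step knockoff method of Barber and Candès (2019). A compositional screening procedure (CSP) first shortens the list of taxa, and a knockoff filter then selects from that list. The FDR bound, which is inherited from Barber and Candès, is conditional on no relevant taxon being lost. The main theorem of Srinivasan et al. (2021, Theorem 1) is that this event has probability tending to one, the sure screening property of Fan and Lv (2008).

Existing proofs of such results take either a submodel approach or an estimation approach. The submodel approach shows that all underfit models simultaneously fit worse than a model containing the truth (Xu and Chen, 2014; Xiong, 2014; Guo, Zhu and Fan, 2020). This calls for control over a combinatorial family of models. Srinivasan et al. (2021) work in the framework of Xu and Chen and use two lemmas, one for the global minimizer and one to pass from it to the computed solution.

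The estimation approach is the shortest earlier route known to us. Raskutti, Wainwright and Yu (2011) bound the $\ell_2$ error of sparse least squares by a chain of norm inequalities, and sure screening follows once that error is below the smallest signal. Yuan, Li and Zhang (2016) give related support recovery results for approximate solutions.

Our contribution is a more direct proof. We bound the loss from below by the loss of an orthogonal design, which is a sum of one-dimensional squares, and keep only the square belonging to the taxon in question. This single inequality treats exact and inexact solutions together. The device itself is familiar in sparse optimization. Elenberg et al. (2018) use the same quadratic lower bound to analyze greedy selection, and the corresponding upper bound underlies hard thresholding algorithms (Blumensath and Davies, 2008; Xiong, 2014). The observation that a good fit, rather than exact optimality, is enough for screening appears in Xiong (2014) and Guo et al. (2020).

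Section 2 describes the model and the procedure. Section 3 states the results and compares the argument with earlier ones, and Section 4 concludes. The complete proof is Section S.1 of the Supporting Information, which follows the references.

## 2. Compositional Screening

### 2.1 Log-Contrast Model

Let $n$ be the number of samples used for screening. Let $\mathbf X$ be the $n\times p$ matrix of positive relative abundances, and let $\mathbf Z$ have entries $Z_{ij}=\log X_{ij}$. We treat the design as fixed and assume

$$
\mathbf Y=\mathbf Z\beta^*+\varepsilon,\qquad \sum_{j=1}^p\beta_j^*=0,\qquad \varepsilon\sim\mathcal N(0,\sigma^2\mathbf I),\tag{1}
$$

where $\sigma>0$ is a constant. Write $S^*=\{j:\beta_j^*\ne0\}$ and $p^*=|S^*|$. Throughout, $\subset$ allows equality.

### 2.2 Compositional Screening Procedure

For a screening size $k$, CSP solves

$$
\min_\beta\ L(\beta)=\frac1{2n}\|\mathbf Y-\mathbf Z\beta\|_2^2\quad\text{s.t.}\quad\|\beta\|_0\le k\quad\text{and}\quad\sum_{j=1}^p\beta_j=0\tag{2}
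$$

by mixed integer optimization (MIO). The sparsity constraint is encoded exactly by variables $z_j\in\{0,1\}$ with $(1-z_j)\beta_j=0$ and $\sum_jz_j\le k$ (Bertsimas, King and Mazumder, 2016). Each of the finitely many choices of $z$ leaves a least-squares problem on a subspace, so the minimum $L_{\min}$ of (2) is attained.

The solver returns a feasible vector $\hat\beta$. The computed screened set $\hat S_0$ is its support, or any set containing its support. The optimality gap is

$$
\eta=L(\hat\beta)-L_{\min}.
$$

A completed MIO run has $\eta=0$, and a run stopped early reports a certified upper bound on $\eta$.

## 3. Theoretical Properties

### 3.1 Sure Screening Property

We use the following conditions, in which the constants do not depend on $n$.

ASSUMPTION 1: $\log p=O(n^m)$, where $0\le m<1$.

ASSUMPTION 2: For constants $w_1,w_2>0$ and $\tau_1,\tau_2\ge0$,
$$
\min_{j\in S^*}|\beta_j^*|\ge b:=w_1n^{-\tau_1}\qquad\text{and}\qquad p^*<k\le w_2n^{\tau_2}.
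$$

ASSUMPTION 3: For a constant $c_1>0$ and all large $n$, we have $\lambda_{\min}(n^{-1}\mathbf Z_s^\top\mathbf Z_s)\ge c_1$ whenever $S^*\subset s$ and $|s|\le2k$. Here $\mathbf Z_s$ consists of the columns indexed by $s$.

ASSUMPTION 4: For a constant $c_2>0$ and all large $n$, we have $|Z_{ij}|\le c_2$ for all $i,j$.

These are Assumptions 1–4 of Srinivasan et al. (2021) with two clauses removed. Their Assumption 3 mentions a neighborhood of $\beta^*$, on which the Gram matrix does not depend. Their Assumption 4 has a second inequality that we do not need.

The theorem rests on one deterministic lemma, in which the noise enters only through the vector

$$
\xi=\frac{\mathbf Z^\top\varepsilon}{c_1n}\in\mathbb R^p .
$$

LEMMA 1: *In model (1), suppose that $p^*<k$ and that the eigenvalue bound in Assumption 3 holds. Then, for every $\beta$ with $\|\beta\|_0\le k$ and every $l\in S^*$,*

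$$
\frac2{c_1}\{L(\beta)-L(\beta^*)\}\ \ge\ (\beta_l-\beta_l^*-\xi_l)^2-2k\|\xi\|_\infty^2 .
$$

On this scale, dropping taxon $l$ costs at least $(\beta_l^*+\xi_l)^2$, while fitting the noise gains at most $2k\|\xi\|_\infty^2$, whichever taxa are chosen. With high probability the cost exceeds the gain, which yields the theorem.

THEOREM 1: *In model (1), suppose that Assumptions 1–4 hold and $2\tau_1+\tau_2<1-m$. Let $\hat\beta$ be the solution of (2) computed by MIO, either run to completion or stopped with $\eta\le c_1b^2/16$. Then, for all large $n$,*

$$
P\Big(|\hat\beta_l|>\frac b4\ \text{ for all } l\in S^*\Big)\ \ge\ 1-2p\exp\Big(-\frac{c_1^2\,n\,b^2}{32\,c_2^2\,\sigma^2k}\Big),\tag{3}
$$

*and the right side tends to one. In particular,*

$$
P(S^*\subset\hat S_0)\to1\quad\text{as }n\to\infty .
$$

Since $2\tau_1+\tau_2\le2(\tau_1+\tau_2)$, the original condition $\tau_1+\tau_2<(1-m)/2$ implies ours. The original restriction $p^*<|\hat S_0|<p$ is not needed. Two remarks concern the scope of the result.

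REMARK 1: Srinivasan et al. (2021) name no stopping rule in their theorem. They describe the accuracy of MIO by the sup-norm distance of its output from a global minimizer. Bound (3), applied to that minimizer, covers this description as well, because every vector within distance $b/4$ of it is nonzero on $S^*$. The limit is unchanged if either tolerance is met only with probability tending to one.

Some accuracy of this kind is necessary in any version of the theorem. Section S.2 gives an example satisfying all the assumptions in which a feasible vector misses every signal. With probability tending to one, that vector has gap $O(b^2)$ and lies within $3b$ of the minimizer. Neither tolerance can therefore be enlarged by more than a constant factor.

REMARK 2: Read literally for compositions, Assumption 4 bounds the dimension, since $1=\sum_jX_{ij}\ge pe^{-c_2}$. Our proof makes no use of this fact and is valid for any real matrix $\mathbf Z$ satisfying the assumptions. Moreover, Theorem 1 remains true if Assumption 4 is imposed instead on the centered log-ratios $Z_{ij}^c=Z_{ij}-p^{-1}\sum_hZ_{ih}$ (Section S.2). In that form the assumption places no upper limit on $p$.

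### 3.2 Comparison with Earlier Proofs

Lemma 1 holds for all sparse vectors at once. In contrast with the submodel approach, we therefore need no submodel estimators, projection matrices or union bound over models. The lemma also applies to $\hat\beta$ itself, so the step that compares computed and globally optimal coefficients disappears.

The estimation approach is closer to ours, and the saving over it is smaller. We share its expansion of the loss about $\beta^*$ and its bound on $\|\mathbf Z^\top\varepsilon\|_\infty$. Between these two steps, that approach applies Hölder's inequality and converts the $\ell_1$ error to the $\ell_2$ error by Cauchy–Schwarz. It then solves for the $\ell_2$ error, through a quadratic inequality when $\eta>0$, and finally returns to a single coordinate. We replace this chain by the identity $x^2-2xy=(x-y)^2-y^2$ and the omission of nonnegative terms.

No rate is lost by doing so. Bound (3) requires $nb^2$ to exceed a multiple of $k\log p$. This is the scaling already available for unconstrained best subsets from Raskutti et al. (2011) and from Guo et al. (2020), who allow a weaker design condition than Assumption 3. We do not claim the scaling as new.

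## 4. Discussion

The proof of Theorem 1 uses only two properties of the feasible set: its members are $k$-sparse, and it contains $\beta^*$. The same proof therefore applies when (2) includes further linear constraints satisfied by $\beta^*$, such as a separate sum-to-zero constraint within each taxonomic group.

We have not revisited the knockoff step. Bound (3) does quantify the price of conditioning on successful screening. A false discovery proportion is at most one, so any selection step with FDR at most $q$ given $\{S^*\subset\hat S_0\}$ has unconditional FDR at most $q$ plus the failure bound in (3). Finally, Theorem 1 is a statistical guarantee and gives no bound on the time that MIO needs to reach the stated gap.

## 5. SUPPORTING INFORMATION

### S.1 Proofs of Lemma 1 and Theorem 1

*Proof of Lemma 1.* The vector $\Delta=\beta-\beta^*$ vanishes outside $s=S^*\cup\operatorname{supp}(\beta)$, and $|s|\le2k$. Since $\mathbf Y-\mathbf Z\beta=\varepsilon-\mathbf Z\Delta$, Assumption 3 gives

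$$
\begin{aligned}
\frac2{c_1}\{L(\beta)-L(\beta^*)\}&=\frac{\|\mathbf Z\Delta\|_2^2}{c_1n}-2\xi^\top\Delta\\
&\ge\sum_{j\in s}(\Delta_j^2-2\xi_j\Delta_j)=\sum_{j\in s}(\Delta_j-\xi_j)^2-\sum_{j\in s}\xi_j^2 .
\end{aligned}\tag{4}
$$

In the last expression, keep only the term $j=l$ of the first sum and bound the second sum by $2k\|\xi\|_\infty^2$. ∎

*Proof of Theorem 1.* Let $A$ be the event $\|\xi\|_\infty<b/(4\sqrt k)$. Because $\beta^*$ is feasible for (2), we have $L(\hat\beta)-L(\beta^*)\le\eta\le c_1b^2/16$. On $A$, Lemma 1 then gives, for every $l\in S^*$,

$$
(\hat\beta_l-\beta_l^*-\xi_l)^2<\frac{b^2}8+\frac{b^2}8=\Big(\frac b2\Big)^2,
\qquad\text{so}\qquad
|\hat\beta_l|>b-\frac b4-\frac b2=\frac b4 .
$$

By Assumption 4, each $\xi_j$ is a centered normal variable with variance at most $v=c_2^2\sigma^2/(c_1^2n)$. Hence $P(|\xi_j|\ge t)\le2e^{-t^2/(2v)}$. Summing over $j$ with $t=b/(4\sqrt k)$ bounds $P(A^c)$ and proves (3).

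Finally, $nb^2/k\ge(w_1^2/w_2)\,n^{1-2\tau_1-\tau_2}$ and $\log p=O(n^m)$. Since $1-2\tau_1-\tau_2>m\ge0$, the right side of (3) tends to one. ∎

### S.2 Details for the Remarks

Nothing in this section is used in the proof of Theorem 1.

*Remark 1.* Take $p=5$, $k=3$, $m=\tau_2=0$ and $0<\tau_1<1/2$. Let the rows of $\mathbf X$ cycle through the five arrangements of $(2,1,1,1,1)/6$. Each cycle contributes the nonsingular block $(\log2)\mathbf I-(\log6)\mathbf 1\mathbf 1^\top$ to $\mathbf Z$, so Assumptions 3 and 4 hold. Set

$$
\beta^*=b\,(1,-1,0,0,0)^\top,\qquad\beta'=b\,(0,0,1,1,-2)^\top .
$$

Then $\beta'$ is feasible and its support is disjoint from $S^*$.

Let $\tilde\beta$ minimize (2), and work on the event $A$, whose probability tends to one. For $\beta=\tilde\beta$ the left side of (4) is nonpositive and $\sum_{j\in s}\xi_j^2<b^2/8$. Thus (4) gives

$$
\|\tilde\beta-\beta^*\|_\infty\le\frac b{\sqrt8}+\frac b4<b,\qquad L_{\min}\ge L(\beta^*)-\frac{c_1b^2}{16}.
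$$

The first bound yields $\|\beta'-\tilde\beta\|_\infty<3b$. Since $\|\beta'-\beta^*\|_1=6b$, the first line of (4) gives $L(\beta')-L(\beta^*)\le18c_2^2b^2+\tfrac32c_1b^2$. The second bound then yields $L(\beta')-L_{\min}\le(18c_2^2+2c_1)b^2$.

*Remark 2.* If $\beta$ is feasible for (2), then $\sum_j\Delta_j=0$ and hence $\mathbf Z\Delta=\mathbf Z^c\Delta$. For such $\beta$, (4) also holds with $\xi=(\mathbf Z^c)^\top\varepsilon/(c_1n)$. The proof of Theorem 1 applies (4) only to a feasible vector, and it uses Assumption 4 only to bound the variances of the $\xi_j$. It therefore goes through unchanged under $|Z_{ij}^c|\le c_2$.
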